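# The convex relaxation of the barrier parameter has a cubic gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a self-concordant barrier with the lowest parameter on a given cone is a non-convex problem. Pirau and Hildebrand convexified it by replacing a family of bodies in $\mathbb R^3$ by their convex hulls, and bounded the resulting loss. We ask how much is lost on actual cones. We show that on the cone over the $n$-dimensional $p$-norm ball, $p\ne2$, the relaxed value grows with exponent $\max(1/p,1-2/p)$. For $p=3$ it has order $n^{1/3}$, while the optimal parameter has order $n$. This is the worst possible behaviour: the largest optimal parameter of a cone with relaxed value at most $\nu$ has order exactly $\nu^3$. The exponent 3 persists if the relaxation is solved on both the cone and its dual.

## 1 Introduction

A conic program minimizes a linear function over an affine slice of a regular convex cone, that is, a closed pointed convex cone with interior points. Interior-point methods access the cone through a function of the following kind [5].

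**Definition 1.** A *barrier with parameter $\nu$* on a regular convex cone $K$ is a $C^3$ function $F:K^o\to\mathbb R$ which has positive definite Hessian, tends to $+\infty$ at $\partial K$, and satisfies
$$F(\alpha x)=F(x)-\nu\log\alpha,\qquad |F'''(x)[h,h,h]|\le2\,(F''(x)[h,h])^{3/2}$$
for all $x\in K^o$, $\alpha>0$ and all $h$. The infimum of the possible parameters is denoted by $\nu_{opt}(K)$.

The iteration bounds of these methods grow like $\sqrt\nu$, which motivates the study of $\nu_{opt}$. It never exceeds the dimension of $K$ [2]. It was recently determined for the three-dimensional power cones [8], and new lower bounds for the cones
$$K_p^n=\{(t,x)\in\mathbb R\times\mathbb R^n\mid t\ge\|x\|_p\}$$
were given in [7].

Building on [3], Pirau and Hildebrand [6] proposed to approach $\nu_{opt}$ by convex optimization. They characterized barriers by the inclusion of their derivatives along chords in a non-convex body $P_\nu\subset\mathbb R^3$. Passing to the convex hull gives a value $\nu_{rel}$ with $\nu_{rel}\le\nu_{opt}\le\tilde\nu(\nu_{rel})$, where $\tilde\nu(\nu)$ is the least number such that $\operatorname{conv}P_\nu\subset P_{\tilde\nu}$. They evaluated $\tilde\nu$ numerically for $\nu\le5.1$.

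The function $\tilde\nu$ bounds the loss incurred when a relaxed solution is simply rescaled to a barrier. It does not tell whether any cone forces this loss, since a different barrier might do much better. We therefore ask how far apart $\nu_{rel}(K)$ and $\nu_{opt}(K)$ can be. We show that
$$c\,\nu^3\le\sup\{\nu_{opt}(K)\mid\nu_{rel}(K)\le\nu\}\le\tfrac4{27}\nu^3\qquad(\nu\ge14)$$
with an absolute constant $c>0$. The upper bound comes from a closed formula for $\tilde\nu$, and the lower bound from the 3-norm cones.

The main step is the construction of relaxed solutions on $K_p^n$ with parameter $O(n^{\max(1/p,\,1-2/p)})$. For $p>2$, Bubeck, Cohen, Lee and Li [1, Lemma 11, Theorem 5] proved lower bounds on $\nu_{opt}$ of order $n^{1-2/p}$ and, up to logarithms, $n^{1/p}$. Our construction shows that no argument using only the convexified conditions on $K_p^n$ can improve the larger of their two exponents.

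Section 2 states the relaxed problem, and Section 3 describes the convex hull of $P_\nu$. In Section 4 we estimate the relaxed value of the $p$-norm cones. In Section 5 we determine the worst-case gap.

We write $X\lesssim Y$ if $X\le cY$ with a constant $c$ depending at most on $p$, and $X\asymp Y$ if also $Y\lesssim X$.

## 2 The relaxed problem

Let $\dim K\ge2$. Call a $C^3$ function $f:K^o\to\mathbb R$ *normalized* if $f(\alpha x)=f(x)-\log\alpha$. Such a function is determined by its values on a compact affine section of $K$. For $x\in K^o$ and a vector $h$, let $f',f'',f'''$ be the derivatives at $x$ along $h$, and put
$$\sigma_\pm=\min\{s\in\mathbb R\mid sx\pm h\in K\},\qquad\rho=\tfrac12(\sigma_++\sigma_-),$$
$$G=f''-f'^2,\qquad T=f'''-6f'f''+4f'^3 .$$
If $h$ is not parallel to $x$, then $\rho>0$, and we define $m,V,\kappa$ by
$$\rho(1\mp m)=\sigma_\pm\mp f',\qquad V=\frac G{\rho^2},\qquad\kappa=\frac T{2\rho^3}.\tag{1}$$
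These numbers do not change if $h$ is multiplied by a positive scalar or a multiple of $x$ is added to it. We may thus take $h$ parallel to a compact section. Then $x\pm h/\sigma_\pm$ are the end points of the chord through $x$.

The triple $(\tilde p,\tilde h,\tilde w)$ of [6] is
$$(m,\;m^2+V,\;2m^3+6mV+2\kappa),\tag{2}$$
and it depends affinely on $f$. We use $(m,V,\kappa)$ as coordinates on $\mathbb R^3$, but convexity always refers to (2). The coordinates behave like the mean, variance and third central moment of a mixture. Namely, a convex combination of points $(m_i,V_i,\kappa_i)$ is given by
$$m=\mathbb E\,m_i,\qquad V=\mathbb E(V_i+d_i^2),\qquad\kappa=\mathbb E(\kappa_i+3d_iV_i+d_i^3),\tag{3}$$
where $\mathbb E$ is the weighted average and $d_i=m_i-m$.

For $\nu\ge2$ set $a=\sqrt{\nu-1}$ and $\gamma=a-1/a$. The body of [6] is
$$P_\nu=\Big\{\frac{1+|m|}a\le\sqrt V\le a(1-|m|),\quad|\kappa|\le\gamma V^{3/2}\Big\}.$$
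It increases with $\nu$. We use the following result [6, Lemma 1 and Theorem 1].

**Lemma 1.** *For normalized $f$, the function $\nu f$ is a barrier with parameter $\nu$ if and only if all triples (1) lie in $P_\nu$.*

**Definition 2.** A normalized function is a *relaxed barrier with parameter $\nu$* if all its triples (1) lie in $\operatorname{conv}P_\nu$. The infimum of the possible parameters is $\nu_{rel}(K)$.

The relaxed barriers with a given parameter form a convex set.

## 3 The convex hull of $P_\nu$

We first bound the hull from outside and from inside. In both bounds the condition $|\kappa|\le\gamma V^{3/2}$ turns into one which is linear in $V$.

**Lemma 2.** *On $\operatorname{conv}P_\nu$ we have $|m|<1$, $V\ge1/\nu$ and $|\kappa|\le(\nu+4)V$.*

*Proof.* Points of $P_\nu$ satisfy $|m_i|<1$, $V_i\ge a^{-2}$ and $|\kappa_i|\le\gamma aV_i=(\nu-2)V_i$. Apply (3) with $|d_i|\le2$. ∎

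**Lemma 3.** *Let $N\ge1$, $|m|<1$, and*
$$N^{-1}\le V\le N(1-|m|)^2,\qquad|\kappa|\le NV.$$
*Then $(m,V,\kappa)\in\operatorname{conv}P_{11N}$.*

*Proof.* Put $\nu=11N$, $\delta=1-|m|$ and $\lambda=V/(2\nu)\le\delta/2$. We combine points $(0,a^2,\kappa_1)$ and $(m_2,V_2,0)$ with weights $\lambda$ and $1-\lambda$.

The first equation in (3) gives $m_2=m/(1-\lambda)$, so $|m_2|\le1-\delta/2$. The second reads
$$V=(1-\lambda)V_2+\lambda(a^2+mm_2),$$
so $V/2\le V_2\le2V$. As $a^2\ge8N$, we get $4/a^2\le V_2\le a^2\delta^2/4$. Hence the second point lies in $P_\nu$.

Since $|d_i|\le1$, the third equation determines $\kappa_1$ with $\lambda|\kappa_1|\le(N+3)V$. On the other hand, $\lambda\gamma a^3\ge(\nu-3)V/2\ge(N+3)V$. Hence the first point also lies in $P_\nu$. ∎

For large $\nu$ the function $\tilde\nu$ can be computed exactly.

**Lemma 4.** *For $\nu\ge14$ the number $\tilde\nu=\tilde\nu(\nu)\ge2$ is determined by*
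$$\frac{(\tilde\nu-2)^2}{\tilde\nu-1}=\frac4{27}\Big(1-\frac2\nu\Big)^2\Big(\nu+\frac1{\nu-1}\Big)^3.$$
*In particular, $\tilde\nu\le\frac4{27}\nu^3$.*

*Proof.* Put
$$\mu=1-\frac2\nu,\qquad\beta=\nu+\frac1{\nu-1},\qquad\tilde\gamma=2\mu(\beta/3)^{3/2}.$$
We first show that $\tilde\gamma$ is the maximum of $|\kappa|V^{-3/2}$ on the hull. With $g=\sqrt V$ and $z=\nu g/a$ we have the identity
$$\mu(\beta V-1)-\gamma g^3=\mu(z+1)(ag-1)(1-g/a).\tag{4}$$

On $P_\nu$ we have $z\ge1$, and the last two factors in (4) are both at least $|m|$. They both equal $\mu$ at $z=2$. It follows that $|m|\le\mu$, and that the larger of them is at least $\mu\max(1,z/2)$. Moreover,
$$(z+1)\max(1,z/2)\ge\tfrac13(z^2+5),\qquad3V=\tfrac34(1-\mu^2)z^2,\qquad\mu^2\ge\tfrac{36}{49}.$$
Thus (4) is at least $|m|(3V+\frac65)$, and every point of $P_\nu$ satisfies
$$\kappa+3mV\le\mu(\beta V-1)-\tfrac65|m|.$$
By (3) and $|d_i|\le2\mu\le\mu\beta$, every point of the hull then satisfies
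$$\kappa\le\mu(\beta V-1)+|m|\big(3V-\tfrac65\big).$$

The function $\mu(\beta V-1)V^{-3/2}$ has maximum $\tilde\gamma$, attained at $V=3/\beta$. This bounds $\kappa V^{-3/2}$ for $V\le\frac25$. For $V\ge\frac25$ we have the bound $\mu\big((\beta+3)V-\frac{11}5\big)V^{-3/2}$. It agrees with the previous one at $V=\frac25$ and decreases from there on, because $\beta\ge14$. The symmetry $(m,\kappa)\mapsto(-m,-\kappa)$ now gives $|\kappa|\le\tilde\gamma V^{3/2}$.

By (4), the two points $(0,g^2,\gamma g^3)\in P_\nu$ with $g=a^{\pm1}$ lie on the line $m=0$, $\kappa=\mu(\beta V-1)$. The segment between them contains a point with $V=3/\beta$. Hence $\tilde\gamma$ is attained.

Let $\tilde a\ge1$ solve $\tilde a-1/\tilde a=\tilde\gamma$. Then $\tilde a\ge\tilde\gamma\ge\nu$. It remains to check the conditions on $(m,V)$ with $\tilde a$ in place of $a$. By (3),
$$\sqrt V\ge\mathbb E\sqrt{V_i}\ge(1+|m|)/\tilde a.$$
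With $\delta=1-|m|\in[2/\nu,1]$ we have $m^2+V\le(1-\delta)^2+a^2\delta^2\le\nu\delta$ on $P_\nu$. The inequality $m^2+V\le\nu(1-|m|)$ is convex in (2), so $V\le\nu\delta\le\tilde a^2\delta^2$ on the hull. This proves the formula.

Finally, $\mu\beta\le\nu-1$ gives $\tilde\nu\le\tilde\gamma^2+3\le\frac4{27}(\nu^3-\nu^2)+3\le\frac4{27}\nu^3$. ∎

## 4 The relaxation on $p$-norm cones

Fix $p\in(1,\infty)$. We work on the section $B=\{x\mid\|x\|_p\le1\}$ of $K_p^n$ and write
$$u(x)=1-\|x\|_p^p,\qquad\Lambda=n^{|1-2/p|}.$$

### 4.1 Construction of relaxed barriers

We smooth $|s|^p$ near the origin, as in the homotopy method of [1]. The width of the smoothing will depend on the point through an implicit equation.

Choose a smooth even function $\chi$ with $\chi''>0$ everywhere and $\chi(z)=|z|^p$ for $|z|\ge1$. For $\varepsilon>0$ put
$$\Psi(s,\varepsilon)=\varepsilon^p\big(A+\chi(s/\varepsilon)\big),\qquad r=\max(|s|,\varepsilon).$$
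If the constant $A=A(p)$ is large enough, then for all $\xi\in\mathbb R^2$
$$\begin{gathered}\Psi-|s|^p\asymp\varepsilon^p,\qquad\Psi_\varepsilon\asymp\varepsilon^{p-1},\qquad\Psi''[\xi,\xi]\asymp r^{p-2}\xi_1^2+\varepsilon^{p-2}\xi_2^2,\\|\Psi'''[\xi,\xi,\xi]|\lesssim r^{p-3}|\xi_1|^3+\varepsilon^{p-3}|\xi_2|^3,\qquad|(\Psi_\varepsilon)'[\xi]|\lesssim\varepsilon^{p-1}\Big(\frac{|\xi_1|}r+\frac{|\xi_2|}\varepsilon\Big).\end{gathered}\tag{5}$$
Indeed, for $|s|\ge\varepsilon$ we have $\Psi=|s|^p+A\varepsilon^p$. For $|s|\le\varepsilon$ we have $\Psi_{ss}\asymp\varepsilon^{p-2}$, and the derivatives of order $j\le3$ of $\varepsilon^p\chi(s/\varepsilon)$ are $O(\varepsilon^{p-j})$ independently of $A$.

As $\varepsilon$ runs through $(0,\infty)$, the function $\Psi$ increases from $|s|^p$ to $\infty$. Hence
$$\sum_{i=1}^n\Psi(x_i,\varepsilon(x))=1\tag{6}$$
defines a smooth positive function $\varepsilon(x)$ on $B^o$. By (5) it satisfies $n\varepsilon^p\asymp u$.

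**Lemma 5.** *All triples of the function $f=-\frac12\log\varepsilon(x)$ satisfy*
$$1-|m|\gtrsim1,\qquad\Lambda^{-1}\lesssim V\lesssim\Lambda,\qquad|\kappa|\lesssim n^{1/p}V.$$

*Proof.* Fix $x\in B^o$ and $h\ne0$. Primes on scalar functions denote derivatives along $h$. Put $r_i=\max(|x_i|,\varepsilon)$ and
$$b=\frac{\varepsilon'}\varepsilon,\qquad Q=\frac1u\sum_ir_i^{p-2}h_i^2,\qquad J(t)=\frac1u\sum_i(r_i+t|h_i|)^{p-2}t^2h_i^2 .$$
Since $p>1$, the ratio $J(t)/t$ increases for $t>0$. Scale $h$ and choose its sign so that $J(1)=1$ and $b\ge0$.

If $|h_i|\ge r_i$, then $J(1)=1$ gives $|h_i|^p\lesssim u\lesssim nr_i^p$. Therefore $|h_i|/r_i\lesssim n^{1/p}$ for all $i$. Comparing $Q$ with $J(1)$ term by term, we obtain
$$\Lambda^{-1}\lesssim Q\lesssim\Lambda.\tag{7}$$

*The derivatives.* Let $\xi_i=(h_i,\varepsilon')$ and $W=\sum_i\Psi_\varepsilon(x_i,\varepsilon)$, so that $W\varepsilon\asymp u$. Differentiating (6) two and three times gives
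$$\sum_i\Psi''[\xi_i,\xi_i]+W\varepsilon''=0,\qquad\sum_i\Psi'''[\xi_i,\xi_i,\xi_i]+3W'\varepsilon''+W\varepsilon'''=0.$$
By (5), the first sum has order $u(Q+b^2)$. The modulus of the second is $\lesssim(b+n^{1/p})\,u\,(Q+b^2)$, and $|W'|\lesssim(b+n^{1/p})W$. In particular $-\varepsilon''/\varepsilon\asymp Q+b^2$, so $\varepsilon$ is concave. Direct calculation gives
$$f'=-\frac b2,\qquad G=-\frac{\varepsilon''}{2\varepsilon}+\frac{b^2}4,\qquad T=-\frac{\varepsilon'''}{2\varepsilon}.$$
Consequently
$$G\asymp Q+b^2,\qquad|T|\lesssim(b+n^{1/p})\,G.\tag{8}$$

*The chord.* Freeze $\varepsilon=\varepsilon(x)$. For all $s$ and $v\neq0$ we have
$$\int_0^1(1-\theta)\Psi_{ss}(s+\theta v,\varepsilon)\,d\theta\asymp(r+|v|)^{p-2}.\tag{9}$$
Indeed, if $|v|\le r/2$, then $\max(|s+\theta v|,\varepsilon)\asymp r$. Otherwise $|s|\le2|v|$, and this maximum lies between $|s+\theta v|$ and $3|v|$. Both bounds lead to integrals of order $|v|^{p-2}$, because $p-2>-1$.

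The function $\Phi(y)=\sum_i\Psi(y_i,\varepsilon)$ satisfies $\Phi(x)=1$ and $\Phi'(x)[h]=-W\varepsilon b$. On $\partial B$ we have $\Phi-1\asymp n\varepsilon^p\asymp u$. Apply Taylor's formula and (9) at the end points $x\pm t_\pm h$, where $t_\pm=1/\sigma_\pm$. This yields
$$bt_-+J(t_-)\asymp1,\qquad J(t_+)\asymp1+bt_+ .$$
Recall that $J(t)\le t$ for $t\le1$ and $J(t)\ge t$ for $t\ge1$. The first relation therefore gives $\sigma_-\asymp1+b$. The second gives $1\lesssim t_+\lesssim1+bt_+$, that is, $\sigma_+\lesssim1\lesssim\sigma_++b$. Hence $\rho\asymp1+b$.

Concavity and positivity of $\varepsilon(x)$ on the chord imply $b\le\sigma_-$. By (1),
$$\rho(1-m)=\sigma_++\frac b2\gtrsim\rho,\qquad\rho(1+m)=\sigma_--\frac b2\gtrsim\rho .$$
This is the first claim. The other two follow from (7), (8) and $\rho\asymp1+b$. ∎

We shall also need direct products of $k$ copies of the cone.

**Lemma 6.** *For all $k\ge1$ we have $\nu_{rel}\big((K_p^n)^k\big)\lesssim k\Lambda+n^{1/p}$.*

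*Proof.* Let $f=\mathbb E f_j$ be the arithmetic mean of the normalized functions from Lemma 5 on the $k$ factors. Given $x$, normalize $h$ so that $\sigma_\pm=1$. An index $j$ marks the quantities belonging to the $j$-th factor, so that $\max_j\sigma_{\pm,j}=1$.

The interval $I_j=[-\sigma_{-,j},\sigma_{+,j}]\subset[-1,1]$ has length $2\rho_j$. By Lemma 5 it contains $y_j=f_j'$ at distance $\gtrsim\rho_j$ from both ends, and
$$\Lambda^{-1}\rho_j^2\lesssim G_j\lesssim\Lambda\rho_j^2,\qquad|T_j|\lesssim n^{1/p}G_j.$$
This holds trivially also when $\rho_j=0$. With $m=\mathbb Ey_j$ and $d_j=y_j-m$ we have, as in (3),
$$V=\mathbb E(G_j+d_j^2),\qquad\kappa=\mathbb E\big(T_j/2+3d_jG_j+d_j^3\big).$$
Hence $|\kappa|\lesssim n^{1/p}V$.

By symmetry assume $m\ge0$. For every $j$ we have $1-y_j\gtrsim1+\sigma_{-,j}\ge2\rho_j$. Some interval $I_j$ contains $-1$, and for this $j$ we get $1-y_j\gtrsim1$ and $2\rho_j+|d_j|\ge1$. Thus $1-m\gtrsim1/k$ and $V\gtrsim1/(k\Lambda)$. Finally,
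$$V\le\mathbb E\big(G_j+(1-y_j)^2\big)\lesssim\Lambda(1-m)\lesssim k\Lambda(1-m)^2 .$$
The claim follows from Lemma 3. ∎

### 4.2 Lower bounds on the relaxed value

The first of the next two bounds adapts [1, Lemma 11] to relaxed barriers. The second uses the fact that a symmetric relaxed barrier is almost rotationally invariant in its small coordinates.

**Lemma 7.** *We have $\nu_{rel}(K_p^n)\ge\frac14n^{1-2/p}$. If $p\ne2$ and $n\ge2$, then also $\nu_{rel}(K_p^n)\gtrsim(n/\log n)^{1/p}$.*

*Proof.* Let $f$ be a relaxed barrier with parameter $\nu$. By averaging we may assume that it is invariant under permutations and sign changes of the coordinates. Lemma 2 and (1) give
$$f'(x)[h]\le1\ \text{ if }x+h\in B,\qquad f''\ge\rho^2/\nu,\qquad|f'''|\le12\nu\rho f''.\tag{10}$$
For the last inequality we used $f'''=T+6f'G+2f'^3$ and $|f'|\le2\rho$.

For $x_i>0$ put $H_i(x)=\partial_if(x)/x_i$. The chord in the $i$-th direction has half-length $\ell=(u+x_i^p)^{1/p}\le1$. On it we have $\rho\ge1/\ell$, and $\partial_if$ vanishes at its centre. Therefore
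$$H_i(x)\ge\nu^{-1}(u+x_i^p)^{-2/p}\ge\nu^{-1}.\tag{11}$$
Taking $x=h=\frac12n^{-1/p}(1,\dots,1)$ in (10) proves the first claim.

Next we show that for every $\eta>0$ there is $c_\eta>0$, depending only on $\eta$ and $p$, such that
$$|H_i(x)/H_j(x)-1|\le\eta\qquad\text{whenever}\quad0<x_i,x_j\le c_\eta u^{1/p}/\nu.\tag{12}$$
Let $\varphi(z)$, $z\in\mathbb R^2$, be the function obtained from $f$ by freezing the other coordinates of $x$, and let $u=u(x)$. On the disc $|z|\le u^{1/p}/4$ we have $\rho\lesssim|h|u^{-1/p}$. By (10) and polarization, $\|\varphi'''\|\lesssim\nu u^{-1/p}\|\varphi''\|$ there.

By symmetry, $\varphi''(0)=HI$ with $H>0$. Gronwall's inequality shows that $\|\varphi''(z)/H-I\|$ is as small as we wish once $\nu u^{-1/p}|z|$ is small enough. Integrating $\partial_i^2f$ and $\partial_j^2f$ from the coordinate axes gives (12).

We now construct a chain of points approaching the boundary. Let $y=(1,2)$. As $p\ne2$, the gradient of $\|\cdot\|_p^p$ at $y$ is not parallel to $y$. Hence there is $w\in\mathbb R^2$ such that $\bar y=y+w$ has positive entries and
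$$\langle y,w\rangle>0,\qquad D=\|y\|_p^p-\|\bar y\|_p^p>0.$$
Fix the constants
$$\eta=\frac{\langle y,w\rangle}{2|y||w|},\qquad c_0=\frac{4|\bar y||w|}{\langle y,w\rangle}\ge4,\qquad R=(2c_0)^{p/2}.$$
We may assume that $n$ is large. Put $L=\lceil3\log_2n\rceil$ and $M=\lfloor(n-1)/(2L)\rfloor$, and define $u_l$ and $\zeta_l>0$ by
$$u_l=R^{-l}D/\|y\|_p^p,\qquad MD\zeta_l^p=u_{l-1}-u_l .$$

Choose $L$ disjoint blocks of $M$ coordinate pairs each. For $0\le l\le L$ define $x^l$ as follows. Every pair in block $j$ equals $\zeta_jy$ if $j\le l$, and $\zeta_j\bar y$ if $j>l$. The blocks contribute less than $\|\bar y\|_p^p\,u_0/D=1-u_0$ to $\|x^0\|_p^p$. We can thus fix the remaining coordinates, independently of $l$, so that $u(x^0)=u_0$. Then $u(x^l)=u_l$ for all $l$.

Suppose that $\nu\le cM^{1/p}$ with a small constant $c$. For $l\ge1$ the entries of $x^l$ in blocks $l,\dots,L$ are $\lesssim(u_l/M)^{1/p}$, so (12) applies to them. Let $H^l=H_i(x^l)$ for a fixed index $i$ in block $L$. With $h=x^{l-1}-x^l$ we obtain
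$$f'(x^l)[h]\ge\tfrac12M\zeta_l^2H^l\langle y,w\rangle\quad(l\ge1),\qquad f'(x^{l-1})[h]\le2M\zeta_l^2H^{l-1}|\bar y||w|\quad(l\ge2).$$

Convexity of $f$ now gives $H^l\le c_0H^{l-1}$ for $l\ge2$. The case $l=1$ and (10) give $H^1\lesssim M^{2/p-1}\le n$. On the other hand, (11) gives
$$H^L\gtrsim u_L^{-2/p}/\nu\gtrsim(2c_0)^L/\nu.$$
Hence $n^3\le2^L\lesssim\nu n\lesssim n^2$, which is false for large $n$. Thus $\nu>cM^{1/p}$. ∎

Lemma 6 with $k=1$ and Lemma 7 yield the following result.

**Theorem 1.** *Let $n\ge2$. For $3\le p<\infty$ we have*
$$\nu_{rel}(K_p^n)\asymp n^{1-2/p}.$$
*For $1<p<3$, $p\ne2$, we have*
$$(n/\log n)^{1/p}\lesssim\nu_{rel}(K_p^n)\lesssim n^{1/p}.$$

## 5 Calculation of the gap

It remains to bound the true parameter from below. For $k=1$ and sign-symmetric barriers the next lemma is known up to a logarithmic factor [1, Theorem 3], and the symmetry assumption was conjectured there to be unnecessary. We cannot impose it, because averaging incurs the very loss under study. We therefore include a proof by Lindeberg's moment-matching method. That method was combined with self-concordance for a different purpose in [4].

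**Lemma 8.** *Let $2<p<\infty$. For $n\ge n_0(p)$ and all $k\ge1$ we have $\nu_{opt}\big((K_p^n)^k\big)\gtrsim kn$.*

*Proof.* Restrict a barrier $F$ with parameter $\nu$ to the affine slice $B^k$, and let $F^*$ be the Legendre transform of the restriction. We use two standard facts [5, Sections 2.3, 2.4]:

- $F^*$ is self-concordant on $\mathbb R^{kn}$, with positive definite Hessian and gradient in $B^k$.
- $F'(x)[z-x]\le\nu$ for all interior $x$ and all $z\in B^k$.

Let $S(y)=\sum_{j=1}^k\|y_j\|_q$, $q=p/(p-1)$, be the support function of $B^k$. The two facts give $0\le S(y)-\langle\nabla F^*(y),y\rangle\le\nu$. Integrating along a ray, we get
$$0\le S(y)-F^*(2y)+F^*(y)\le\nu\log2.\tag{13}$$

Let $\psi$ be self-concordant on $\mathbb R$ with $\psi''>0$, and put $D=\psi'(3)-\psi'(0)$. Its third difference $\Delta\psi=\psi(3)-3\psi(2)+3\psi(1)-\psi(0)$ satisfies
$$|\Delta\psi|\le4D^{3/2}.\tag{14}$$
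Indeed, convexity gives $|\Delta\psi|\le D$, which suffices if $D\ge\frac1{12}$. Otherwise note that $\psi''=D/3$ somewhere in $[0,3]$, and that $(\psi'')^{-1/2}$ is 1-Lipschitz. Hence $\psi''\le4D/3$ on $[0,3]$, and $|\Delta\psi|\le\max_{[0,3]}|\psi'''|\le2(4D/3)^{3/2}$.

Let $Y\in\mathbb R^{kn}$ have independent entries taking the values $0,1,2,3$ with probabilities
$$\tfrac14(1-\theta,\;3\theta,\;3-3\theta,\;\theta),\qquad\tfrac13\le\theta\le\tfrac23 .$$
Put $t=\tau n^{1/p}$ with $\tau>0$, and let $\psi_i(s)$ be the value of $F^*(tY)$ when the $i$-th entry of $Y$ is replaced by $s$. All four probabilities are at least $\frac1{12}$. So (14) and Hölder's inequality give
$$\Big|\frac d{d\theta}\mathbb E_\theta F^*(tY)\Big|=\frac14\Big|\sum_i\mathbb E_\theta\Delta\psi_i\Big|\lesssim t^{3/2}\,\mathbb E_\theta\sum_i|\partial_iF^*(tY)|^{3/2}\le\tau^{3/2}kn.$$

Let $M_\theta$ be the $q$-th moment of an entry of $Y$. It is strictly monotone in $\theta$, since the third derivative of $s^q$ is negative for $1<q<2$. By the law of large numbers,
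$$\mathbb E_\theta S(tY)=\tau kn\,\big(M_\theta^{1/q}+o(1)\big)\qquad(n\to\infty),$$
uniformly in $k$ and $\tau$. Comparing the expectations of (13) at $y=tY$ for $\theta=\frac13$ and $\theta=\frac23$, we find
$$\tau kn\lesssim\nu+\tau^{3/2}kn.$$
A sufficiently small constant $\tau$ gives the claim. ∎

We arrive at the main result.

**Theorem 2.** *The 3-norm cones satisfy $\nu_{rel}(K_3^n)\asymp n^{1/3}$ and $\nu_{opt}(K_3^n)\asymp n$. There is an absolute constant $c>0$ such that for all $\nu\ge14$*
$$c\,\nu^3\le\sup\{\nu_{opt}(K)\mid\nu_{rel}(K)\le\nu\}\le\tfrac4{27}\nu^3 .$$

*Proof.* The first statement follows from Theorem 1, Lemma 8 and the bound $\nu_{opt}\le\dim K$ [2]. Choosing $n$ as a small multiple of $\nu^3$ gives the lower bound for large $\nu$. For bounded $\nu$ the Lorentz cone, with $\nu_{rel}=\nu_{opt}=2$, suffices.

If $\nu_{rel}(K)\le\nu$, then Lemmas 1 and 4 provide a barrier with parameter at most $\frac4{27}\nu_1^3$ for every $\nu_1>\nu$. This gives the upper bound. ∎

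**Corollary 1.** *The supremum of $\nu_{opt}/\nu_{rel}$ over cones of dimension $d$ has order $d^{2/3}$.*

*Proof.* By Theorem 2, $\nu_{opt}/\nu_{rel}\lesssim\nu_{opt}^{2/3}\le d^{2/3}$. The cone $K_3^{d-1}$ attains this order. ∎

The optimal parameter is the same for a cone and its dual [5]. The relaxed value is not: by Theorem 1, the dual $K_{3/2}^n$ of $K_3^n$ has relaxed value $n^{2/3}$ up to a logarithm. One might therefore hope to reduce the gap by solving the relaxation on both cones. In the worst case this does not improve the exponent.

**Theorem 3.** *For every $\epsilon>0$ there are cones $K$ with arbitrarily large $\nu_{opt}(K)$ such that*
$$\nu_{opt}(K)\ge\max\{\nu_{rel}(K),\nu_{rel}(K^*)\}^{3-\epsilon}.$$

*Proof.* Let $p>2$, $q=p/(p-1)$, $k=\lceil\sqrt n\,\rceil$ and $K=(K_p^n)^k$, so that $K^*=(K_q^n)^k$. We have $|1-2/q|=1-2/p$ and $1/p\le1/q\le3/2-2/p$. By Lemma 6, both relaxed values are $\lesssim n^{3/2-2/p}$. By Lemma 8, $\nu_{opt}(K)\gtrsim n^{3/2}$. Choose $p$ close enough to 2, and then let $n$ grow. ∎

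## 6 Conclusion

We have shown that the cubic loss of the convex relaxation occurs already on the 3-norm cones. No better way of turning relaxed solutions into barriers can therefore improve the general guarantee by more than a constant factor. The examples have large dimension, so they do not affect the use of the relaxation on three- and four-dimensional cones proposed in [6]. We have not determined the sharp constant in Theorem 2, the logarithmic factor in Theorem 1 for $p<3$, or a formula for $\tilde\nu(\nu)$ when $\nu<14$.
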